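# The Convergence Factor of DABSOR Waveform Relaxation for the Stokes Equations on the Infinite Time Interval: The Exponent 9/7 and Schiffer's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence factor $\rho$ of the discrete-time accelerated block successive overrelaxation (DABSOR) method on the infinite time interval depends on the time step $\Delta t$. The setting is the no-slip Stokes system, undiscretized in space, in a bounded convex planar domain with piecewise $C^2$ boundary. The pressure preconditioner is the identity and the relaxation parameters $\omega,\tau>0$ are fixed. With the backward differentiation formulae (BDF) of orders 3 to 6, the method diverges for all small $\Delta t$. For $\omega<2$ and $\tau<2\min\{1,2/\omega-1\}$, it converges with BDF(1) and BDF(2), and $1-\rho\sim C\Delta t$ for BDF(1). For BDF(2) the exponent depends on the domain: $1-\rho\sim C\Delta t^{3/2}$ if Schiffer's overdetermined problem is solvable, as on a disc, and $1-\rho\sim C\Delta t^{9/7}$ otherwise, as on a square. All constants are identified. For small $\Delta t$, these convergence factors are the limits of those of stable conforming Galerkin discretizations.

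**AMS(MOS) Subject Classifications:** 65F10, 65L80, 65M12, 35N25.

## 1 Introduction

Consider the time-dependent Stokes equations with unit viscosity,

$$\partial_tu-\Delta u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega\times\mathbb R_+,\qquad u=0\ \text{ on }\partial\Omega\times\mathbb R_+. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^2$ is bounded and convex, and $\partial\Omega$ consists of finitely many closed regular $C^2$ arcs.

The DABSOR method of Yang [21] updates the whole velocity history and the whole pressure history in turn. It is the time-discrete form of the method in [2], and it rests on the splitting in [1]. Following the general theory in [14, 16], where the role of A-stability is well known, [21] expresses the spectral radius on the infinite time interval as a supremum over the boundary of the stability region. That supremum is not evaluated there, and the parameter analysis concerns finite intervals. The experiments in [21] show that long windows are expensive, and more so at higher order. We therefore ask: *what is the convergence factor $\rho$ when no windowing is used?*

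For a fixed matrix problem and BDF(2), $1-\rho$ turns out to be of order $\Delta t^{3/2}$. For the Stokes equations themselves this is in general the wrong exponent. Call $\Omega$ a **Schiffer domain** if, for some $\Lambda>0$, the problem

$$-\Delta p=\Lambda p\ \text{ in }\Omega,\qquad \nabla p=0\ \text{ on }\partial\Omega \tag{1.2}$$

has a solution $0\ne p\in H^2(\Omega)$. With the identity as pressure preconditioner and fixed parameters in the range (2.6) below, we prove the following as $\Delta t\to0$.

| Formula | Domain | Convergence factor |
|---|---|---|
| BDF(1) | any | $1-\rho\sim C\Delta t$ |
| BDF(2) | not Schiffer | $1-\rho\sim C\Delta t^{9/7}$ |
| BDF(2) | Schiffer | $1-\rho\sim C\Delta t^{3/2}$ |
| BDF(3–6) | any | $\rho>1$ |

The reason is that BDF(2) damps oscillations in time so weakly that the slowest error modes are controlled by friction in the no-slip boundary layer. A solution of (1.2) produces no such layer.

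The closest earlier result on this mechanism comes from another subject. Desjardins, Grenier, Lions and Masmoudi [8] showed that, in the low Mach number limit, boundary layers damp each acoustic mode except those solving (1.2). Our Lemma 5.1 is an analogue of their expansion. A spectral radius also needs bounds that are uniform over all modes, and these take up most of the present paper.

The Stokes Schur complement with a real shift is well understood up to spectral equivalence [5, 15], and related approximations are used in space-time solvers [7]. Such equivalences do not resolve the boundary term that decides our problem. For steady flow on staggered grids, the inverse Schur complement is written as the identity plus a boundary correction in [17]. We are not aware of earlier asymptotics for $\rho$, or of an earlier link between waveform relaxation and (1.2).

Section 2 describes the iteration operator and its spectrum. Section 3 analyzes the boundary term in the Schur complement, and Section 4 proves an auxiliary fact about Neumann quasimodes. The main theorems are in Section 5. Examples follow in Section 6, and concluding remarks in Section 7.

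## 2 Spectral Properties of the DABSOR Operator

All spaces are complex. Let $V=H_0^1(\Omega)^2$, and let $P$ be the space of $L^2$ functions with mean zero. Put $A=-\Delta:V\to V'$, $B=\nabla:P\to V'$ and $B^T=-\operatorname{div}$. The norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\partial$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between positive constants.

Let $\bar\partial$ be the BDF($\nu$) difference quotient, $1\le\nu\le6$. Its generating function is $\delta(\zeta)/\Delta t$, where $\delta(\zeta)=\sum_{j=1}^\nu(1-\zeta)^j/j$.

**Method 2.1** (DABSOR [21] with $Q=I$). *Fix $\omega,\tau>0$ and the starting values of the formula. For $k=1,2,\dots$, compute on all time levels*

$$(\bar\partial+\omega^{-1}A)u^{(k)}=(\omega^{-1}-1)Au^{(k-1)}-Bp^{(k-1)}+f,\qquad p^{(k)}=p^{(k-1)}+\tau B^Tu^{(k)}.$$

The error is propagated by the convolution operator $\mathcal K_{\Delta t}$ with generating function $\mathbf K(\delta(\zeta)/\Delta t)$, where

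$$\mathbf K(s)=\begin{pmatrix}s+\omega^{-1}A&0\\-B^T&\tau^{-1}I\end{pmatrix}^{-1}\begin{pmatrix}(\omega^{-1}-1)A&-B\\0&\tau^{-1}I\end{pmatrix},\qquad s\notin(-\infty,0).$$

Let $\rho=\rho(\Delta t)$ be the spectral radius of $\mathcal K_{\Delta t}$ on $\ell_r(\mathbb N;V\times P)$, for any $1\le r\le\infty$. By causality, $\rho^k$ is a lower bound for every error reduction factor of $k$ sweeps that is valid for all window lengths.

We use three standard properties of BDF [13].

- The set $\{\delta(\zeta):|\zeta|\le1\}$ avoids $(-\infty,0)$.
- It lies in the closed right half-plane for $\nu\le2$.
- It meets the open left half-plane for $\nu\ge3$.

For $s=\delta(e^{i\theta})/\Delta t$, direct calculation gives

$$\nu=1:\qquad \operatorname{Re}s=\tfrac12\Delta t\,|s|^2, \tag{2.1}$$

$$\nu=2:\qquad \operatorname{Re}s=\frac{\Delta t^3|s|^4}{(5-3\cos\theta)^2},\qquad \Delta t^2|s|^2=(1-\cos\theta)(5-3\cos\theta). \tag{2.2}$$

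The first lemma is the operator version of a formula in [14, 21].

**Lemma 2.1.** *With $F(\zeta)=\mathbf K(\delta(\zeta)/\Delta t)$, we have $\rho=\max_{|\zeta|\le1}\rho(F(\zeta))=\max_{|\zeta|=1}\rho(F(\zeta))$.*

*Proof:* The function $F$ is holomorphic near the closed disc. The two maxima exist and agree because $\rho(F(\zeta))$ is subharmonic [18]. If $|\lambda|$ exceeds them, then $(\lambda-F)^{-1}$ is holomorphic near the closed disc. Its Taylor coefficients are summable, so $\lambda\notin\operatorname{sp}\mathcal K_{\Delta t}$.

Conversely, let $|\zeta|=1$ and apply $\mathcal K_{\Delta t}^k$ to longer and longer truncations of $(\zeta^{-n}x)_{n\ge0}$. This gives $\|F(\zeta)^k\|\le\|\mathcal K_{\Delta t}^k\|$. □

For $\lambda\neq0$ put

$$m=\frac{\lambda+\omega-1}{\omega\lambda},\qquad z=\frac{\tau}{1-\lambda},\qquad \mathcal A(s,\lambda)=\begin{pmatrix}s+mA&B\\B^T&\tau^{-1}(1-\lambda)I\end{pmatrix}. \tag{2.3}$$

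Rescaling rows and columns shows that $\lambda\in\operatorname{sp}\mathbf K(s)$ if and only if $\mathcal A(s,\lambda)$ is not invertible. Since $\mathcal A(s,1)$ is the invertible shifted Stokes operator, $1\notin\operatorname{sp}\mathbf K(s)$. For $\lambda\ne0,1$, eliminating the pressure shows that $\lambda\in\operatorname{sp}\mathbf K(s)$ if and only if the form

$$a(u,v)=s(u,v)+m(\nabla u,\nabla v)-z(B^Tu,B^Tv) \tag{2.4}$$

does not define an isomorphism $V\to V'$. We also have the identity

$$1-|\lambda|^2=\frac{\tau(2\operatorname{Re}z-\tau)}{|z|^2}. \tag{2.5}$$

The convergence results concern the parameter range

$$0<\omega<2,\qquad 0<\tau<2\min\{1,\ 2/\omega-1\}, \tag{2.6}$$

which contains the Uzawa iteration $\omega=1$, $0<\tau<2$.

**Lemma 2.2.** *Assume (2.6). There is $c_0=c_0(\omega,\tau)>0$ such that $1-|\lambda|\ge c_0|1-\lambda|^2$ whenever $\operatorname{Re}s\ge0$ and $\lambda\in\operatorname{sp}\mathbf K(s)$. In particular, $\rho<1$ for $\nu=1,2$ and every $\Delta t$.*

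*Proof:* We have $\operatorname{Re}m\ge(1-|1-\omega|/|\lambda|)/\omega$. By (2.6) there are $r_0\in(0,1)$ and $c>0$ such that $\operatorname{Re}m\ge\tau/2+c$ for $|\lambda|\ge r_0$. The claim is trivial for $|\lambda|<r_0$.

Let $|\lambda|\ge r_0$. Since $\|B^Tu\|\le\|\nabla u\|$, the form (2.4) is coercive if $\operatorname{Re}z<\operatorname{Re}m$. Hence $\operatorname{Re}z\ge\tau/2+c$, and (2.5) gives the claim. □

## 3 The Boundary Term in the Schur Complement

Let $\mathcal N$ be the Neumann Laplacian on $P$, with lowest eigenvalue $\Lambda_1>0$. Let $d=\operatorname{dist}(\cdot,\partial\Omega)$ and $H=H^2(\Omega)\cap H_0^1(\Omega)$. We use these standard facts for bounded convex domains (see [9, 10]):

- $\mathcal N^{-1}:P\to H^2$ is bounded, and $\operatorname{div}:V\to P$ has a bounded right inverse.
- For $\psi\in H$, $\|D^2\psi\|\le\|\Delta\psi\|$ and $\|\psi/d\|\le C\|\nabla\psi\|$.
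- For $v\in H^1$, $\|v\|_\partial^2\le C\|v\|\,\|v\|_{H^1}$.

Put $Z=\{\nabla^\perp\psi:\psi\in H\}$ and $Z_0=Z\cap V$. For $w\in Z$ we have $\|\nabla w\|\le\|\operatorname{curl}w\|$ and $\|w\|_{H^1}\le C\|\operatorname{curl}w\|$. Every $u\in V$ has the $L^2$-orthogonal decomposition

$$u=-\nabla\phi+w,\qquad q=\operatorname{div}u,\quad \phi=\mathcal N^{-1}q,\quad w\in Z,\quad w=\nabla\phi\ \text{ on }\partial\Omega.$$

For $\mu\notin(-\infty,0)$ define $e_\mu(w,w')=\mu(w,w')+(\operatorname{curl}w,\operatorname{curl}w')$. Then

$$|e_\mu(w,w)|\ge\cos(\tfrac12\arg\mu)\,e_{|\mu|}(w,w). \tag{3.1}$$

So for each $q\in P$ there is a unique $w_\mu(q)\in Z$ with trace $\nabla\phi$ such that $e_\mu(w_\mu(q),v)=0$ for all $v\in Z_0$. For $\mu\ge0$ it minimizes $e_\mu$ among the fields of $Z$ with this trace. In a sector $|\arg\mu|\le\vartheta<\pi$ it minimizes $e_{|\mu|}$ up to a constant factor, by (3.1). Define operators on $P$ by

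$$(W(\mu)q,q')=e_\mu(w_\mu(q),w_\mu(q')),\qquad T(\mu)=\mu\mathcal N^{-1}+I+W(\mu).$$

Here $w_\mu(q')$ may be replaced by any field of $Z$ with the same trace. Thus $W$ is holomorphic off $(-\infty,0]$ and bounded on bounded subsets of each such sector. The operator $T(\mu)$ is the inverse of the Schur complement $B^T(\mu+A)^{-1}B$.

**Lemma 3.1.** *Let $\lambda\ne0,1$ and $m\ne0$, and suppose that $s$ and $\mu=s/m$ lie outside $(-\infty,0)$. Then $\lambda\in\operatorname{sp}\mathbf K(s)$ if and only if $z/m\in\operatorname{sp}T(\mu)$. If this holds and $|z/m|>\|T(0)\|$, then $z/m$ is an eigenvalue of $T(\mu)$. For an eigenvector $q$ with $\|q\|=1$, and $w=w_\mu(q)$,*

$$z=sX+mY,\qquad X=(\mathcal N^{-1}q,q)+\|w\|^2,\qquad Y=1+\|\operatorname{curl}w\|^2. \tag{3.2}$$

*Proof:* On $V$ we have $(\nabla u,\nabla u')=(\operatorname{div}u,\operatorname{div}u')+(\operatorname{curl}u,\operatorname{curl}u')$. Hence

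$$m^{-1}a(u,u')=\mu(\mathcal N^{-1}q,q')+(1-z/m)(q,q')+e_\mu(w,w').$$

Decompose $V=Z_0\oplus\{-\nabla\phi+w_\mu(q):q\in P\}$. The form is then block triangular. Its diagonal blocks are the invertible form $e_\mu|_{Z_0}$ and $T(\mu)-z/m$. This proves the equivalence.

If $|z/m|>\|T(0)\|$, then (2.4) is invertible for $s=0$. The term $s(u,v)$ is compact, so (2.4) is Fredholm of index zero, and a spectral point is an eigenvalue. Pairing the eigenvalue equation with $q$ gives (3.2). □

**Lemma 3.2.** *Let $|\arg\mu|\le\vartheta<\pi$ and $|\mu|\ge1$. Put $w=w_\mu(q)$, $\eta=\operatorname{curl}w$ and $\phi=\mathcal N^{-1}q$. With $C=C(\Omega,\vartheta)$:*

(a) $|\mu|\|w\|^2\le C\|\eta\|^2$ *and* $|\mu|^{1/2}\|\nabla\phi\|_\partial^2\le C\|\eta\|^2$;

(b) $\|\eta\|^2\le C|\mu|^{1/2}\|q\|^2$ *and* $\|W(\mu)q\|\le C|\mu|^{1/4}\|\eta\|$;

(c) *for fixed $q,q'\in P$, $\ \mu^{-1/2}(W(\mu)q,q')\to(\nabla\phi,\nabla\phi')_\partial$ as $|\mu|\to\infty$, uniformly in the sector.*

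*Proof:* (a) Write $w=\nabla^\perp\psi$, so that $\eta=\Delta\psi$. Testing with $\nabla^\perp C_c^\infty(\Omega)\subset Z_0$ gives $(\mu-\Delta)\eta=0$ in $\Omega$. Multiply by $d_\epsilon^2\bar\eta$, where $d_\epsilon=(d-\epsilon)_+$, and integrate:

$$\big|\,\mu\|d_\epsilon\eta\|^2+\|d_\epsilon\nabla\eta\|^2\big|\le2\|\eta\|\,\|d_\epsilon\nabla\eta\|.$$

The left side is at least $\cos(\vartheta/2)\,(|\mu|\|d_\epsilon\eta\|^2+\|d_\epsilon\nabla\eta\|^2)$. Absorbing the gradient term and letting $\epsilon\to0$ gives $|\mu|\|d\eta\|^2\le C\|\eta\|^2$.

By Hardy's inequality, $\|w\|^2=-(\eta,\psi)\le C\|d\eta\|\,\|w\|$. This proves the first estimate. The second follows from $\|\nabla\phi\|_\partial^2=\|w\|_\partial^2\le C\|w\|\,\|\eta\|$.

(b) For $\psi_0\in H$ and $t\ge1$, let $E_t(\psi_0)$ be the minimum of $e_t$ over the fields of $Z$ with the same trace as $\nabla^\perp\psi_0$. Put $\epsilon=t^{-1/2}$ and $\Omega_\epsilon=\{d<\epsilon\}$. Take a cutoff $\chi$ that equals 1 near $\partial\Omega$, vanishes outside $\Omega_\epsilon$, and satisfies $|D^j\chi|\le C\epsilon^{-j}$. On a Lipschitz domain,

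$$\|v\|^2_{L^2(\Omega_\epsilon)}\le C\big(\epsilon\|v\|_\partial^2+\epsilon^2\|\nabla v\|^2_{L^2(\Omega_{C\epsilon})}\big).$$

Apply this to $\psi_0$ and to $\nabla\psi_0$, and use the competitor $\nabla^\perp(\chi\psi_0)$. The result is

$$E_t(\psi_0)\le C\big(t^{1/2}\|\nabla\psi_0\|_\partial^2+\|\psi_0\|_{H^2}^2\big). \tag{3.3}$$

Using the right inverse of the divergence, choose $\psi_0$ with $\nabla^\perp\psi_0=\nabla\phi$ on $\partial\Omega$ and $\|\psi_0\|_{H^2}\le C\|q\|$. Then $e_{|\mu|}(w,w)\le C|\mu|^{1/2}\|q\|^2$, which contains the first estimate. Apply this bound to $q'$, and use (a) for $q$ together with the Cauchy–Schwarz inequality. This gives $|(W(\mu)q,q')|\le C\|\eta\|\,|\mu|^{1/4}\|q'\|$.

(c) By (b), $\mu^{-1/2}W(\mu)$ is holomorphic and bounded for $|\mu|>1$ in every sector of half-angle less than $\pi$. By Vitali's theorem and polarization, it suffices to prove

$$t^{-1/2}E_t(\psi_0)\to\|\nabla\psi_0\|_\partial^2\qquad(t\to+\infty).$$

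For the lower bound, let $\mathbf v$ be a smooth real vector field with $|\mathbf v|\le1$. For every $w\in Z$, the divergence theorem gives

$$\int_{\partial\Omega}(\mathbf v\cdot n)|w|^2\le C_{\mathbf v}\|w\|^2+2\|w\|\,\|\nabla w\|\le(C_{\mathbf v}t^{-1}+t^{-1/2})\,e_t(w,w).$$

Let $t\to\infty$, and then let $\mathbf v\to n$ almost everywhere on $\partial\Omega$.

For the upper bound, note that $E_t^{1/2}$ is a seminorm. By (3.3), the part of $\psi_0$ cut off near the finitely many endpoints of the boundary arcs contributes arbitrarily little to $\limsup t^{-1/2}E_t$. We may therefore assume that $\psi_0$ vanishes near these points. Then $d$ is $C^2$ on $\operatorname{supp}\psi_0\cap\Omega_\epsilon$ for small $\epsilon$, and $\nabla\psi_0=g\nabla d$ on $\partial\Omega$ for some $g\in L^2(\partial\Omega)$.

Take $\chi\in C_c^\infty([0,\infty))$ with $\chi(0)=1$. Put $\Psi(r)=r\chi(r)$ and $\psi_\epsilon=\psi_0\chi(d/\epsilon)$. Use the coordinates $x=\sigma-\epsilon r\,n(\sigma)$, with $\sigma\in\partial\Omega$ and $r$ bounded. In $L^2(d\sigma\,dr)$,

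$$\nabla\psi_0\to g\nabla d,\qquad \psi_0/\epsilon\to gr,\qquad \epsilon\Delta\psi_0\to0.$$

Hence $\nabla\psi_\epsilon\to g\Psi'\nabla d$ and $\epsilon\Delta\psi_\epsilon\to g\Psi''$. It follows that

$$\limsup t^{-1/2}E_t(\psi_0)\le\|g\|_\partial^2\int_0^\infty(\Psi'^2+\Psi''^2)\,dr.$$

Take for $\Psi$ slowly cut off versions of $1-e^{-r}$. The integral then tends to 1. □

## 4 Neumann Quasimodes with Nearly Constant Boundary Values

The next lemma will exclude high spatial frequencies. For exact solutions of (1.2), it is Berenstein's theorem [3]; see [6, 11] for quantitative forms. We adapt the classical stationary phase argument, together with the corner argument of Brown, Schreiber and Taylor [4], to approximate solutions.

**Lemma 4.1.** *Suppose that, along a sequence $k\to\infty$, there are $p=p_k$ in the domain of $\mathcal N$ with*

$$\|p\|\to1,\qquad \|(\mathcal N-k^2)p\|\to0,\qquad \|\nabla p\|_\partial\to0.$$

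*Then $\Omega$ is a disc.*

*Proof:* Put $f=(\mathcal N-k^2)p$. On $\partial\Omega$ we can write $p=c+r$, where $c=c_k$ is a constant and the supremum and total variation of $r$ tend to zero. Rellich's identity reads

$$\int_{\partial\Omega}(x\cdot n)(k^2|p|^2-|\nabla p|^2)=2k^2\|p\|^2-2\operatorname{Re}(f,x\cdot\nabla p).$$

Since $\|\nabla p\|=O(k)$, it gives $|c|^2\to1/|\Omega|$. If $(\Delta+k^2)v=0$, Green's formula gives

$$\int_{\partial\Omega}(c+r)\,\partial_nv=\int_\Omega fv. \tag{4.1}$$

*Case 1: $\Omega$ has a corner.* Place the corner at the origin, and rotate so that $x_1\ge\kappa|x|$ on $\Omega$ for some $\kappa>0$. Take $v=e^{-k\xi\cdot x}$ with $\xi=(1,-i\sqrt2)$. Then $\|v\|$ and $\|\partial_nv\|_{L^1(\partial\Omega)}$ are bounded, so (4.1) gives $c\int_{\partial\Omega}\partial_nv\to0$.

On the other hand, if $e_1,e_2$ span the tangent cone at the corner, then

$$-\int_{\partial\Omega}\partial_nv=k^2\int_\Omega v\ \longrightarrow\ \frac{|\det(e_1,e_2)|}{(\xi\cdot e_1)(\xi\cdot e_2)}\ne0.$$

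This contradicts $|c|^2\to1/|\Omega|$.

*Case 2: $\Omega$ has no corner.* Let $h(\theta)$ be the support function in the direction $e=(\cos\theta,\sin\theta)$. Apply Sard's theorem to the normal angle on each arc. For almost every $\theta$, the supporting lines with normals $\pm e$ then touch $\partial\Omega$ at single $C^2$ points, with radii of curvature $R(\theta),R(\theta+\pi)\in(0,\infty)$. Fix such a $\theta$.

Describe the boundary by two graphs $x\cdot e=\Phi_\pm(y)$, where $y=x\cdot e^\perp$, $\Phi_+$ is concave and $\Phi_-$ is convex. With $v=e^{ikx\cdot e}$, (4.1) becomes

$$\int\big[(c+r_+)e^{ik\Phi_+}-(c+r_-)e^{ik\Phi_-}\big]\,dy=o(1/k).$$

The derivatives $\Phi_\pm'$ are monotone, and $|\Phi_\pm'(y)|\ge\kappa|y-y_\pm|$ for some $\kappa>0$, where $y_\pm$ are the critical points. By van der Corput's first-derivative test, an interval at distance at least $Mk^{-1/2}$ from $y_\pm$ contributes $O(M^{-1}k^{-1/2})$ to $\int e^{ik\Phi_\pm}dy$.

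This has two consequences. First, all partial integrals of $e^{ik\Phi_\pm}$ are $O(k^{-1/2})$, so integration by parts shows that $r_\pm$ contribute $o(k^{-1/2})$. Second, rescaling near $y_\pm$ gives the usual stationary phase formula. With the width $D(\theta)=h(\theta)+h(\theta+\pi)$, we obtain

$$\sqrt{R(\theta)}\,e^{ikD(\theta)}-i\sqrt{R(\theta+\pi)}\to0.$$

Thus $R(\theta)=R(\theta+\pi)$ and $e^{ikD(\theta)}\to i$ almost everywhere. Since $D$ is Lipschitz, dominated convergence gives, for all $a<b$,

$$i\,(D(b)-D(a))=\lim\int_a^bD'e^{ikD}\,d\theta=\lim\frac{e^{ikD(b)}-e^{ikD(a)}}{ik}=0.$$

So $D$ is constant. The nonnegative measure $h+h''$ and its translate by $\pi$ therefore add up to $D\,d\theta$. Hence $h+h''$ is absolutely continuous, with density $R=D/2$, and $\Omega$ is a disc. □

## 5 Convergence Analysis of $\mathcal K_{\Delta t}$

For a Neumann eigenfunction $p$ with eigenvalue $\Lambda>0$ and $\|p\|=1$, put $\beta(p)=\|\nabla p\|_\partial^2$. Define

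$$\Gamma=\inf\ \Lambda^3\beta(p)^4,$$

where the infimum is over all such pairs $(\Lambda,p)$. For a Schiffer domain, let $\Lambda_*$ be the least $\Lambda$ for which (1.2) is solvable.

### 5.1 Slow Modes and Divergence at High Order

**Lemma 5.1.** *Fix $\omega,\tau>0$ and a Neumann eigenvalue $\Lambda>0$. Let $\beta$ be the minimum of $\beta(p)$ over its normalized eigenfunctions. As $|s|\to\infty$ with $|\arg s|\le\vartheta<\pi$, there is $\lambda\in\operatorname{sp}\mathbf K(s)$ with*

$$z=\frac s\Lambda+\Big(\frac{\beta}{\Lambda^2}+o(1)\Big)\sqrt s. \tag{5.1}$$

*If $\beta=0$, it can be chosen with $z=s/\Lambda+1+o(1)$.*

*Proof:* Put $z=s/\Lambda+\xi\sqrt s$ with $|\xi-\beta/\Lambda^2|\le1$, and $\lambda=1-\tau/z$. Then $m=1+O(1/|s|)$, and

$$s^{-1/2}\big(mT(s/m)-z\big)=\sqrt s\,(\mathcal N^{-1}-\Lambda^{-1})+J-\xi,\qquad J=s^{-1/2}m\,(I+W(s/m)).$$

The operator $J$ is holomorphic in $\xi$, and uniformly bounded by Lemma 3.2(b). Let $E$ be the eigenspace of $\Lambda$. The diagonal block on $E^\perp$ has an inverse of norm $O(|s|^{-1/2})$.

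By Lemma 3.2(c), the Schur complement on $E$ therefore tends, uniformly in $\xi$, to $\Lambda^{-2}\mathbf B-\xi$. Here $\mathbf B$ represents the form $(\nabla p,\nabla p')_\partial$ on $E$, so $\beta$ is an eigenvalue of $\mathbf B$. By Hurwitz's theorem, the determinant of the Schur complement vanishes at some $\xi=\beta/\Lambda^2+o(1)$. Lemma 3.1 now gives (5.1).

If $\beta=0$ and $p$ solves (1.2), then $\nabla p\in V$ and $a(\nabla p,v)=(s+(m-z)\Lambda)(\nabla p,v)$ for all $v\in V$. By Rouché's theorem, the equation $z=s/\Lambda+m$ has a root $z=s/\Lambda+1+o(1)$. □

**Theorem 5.1.** *Let $3\le\nu\le6$, and fix any $\omega,\tau>0$. Then $(\rho-1)/\Delta t\to+\infty$ as $\Delta t\to0$. In particular, Method 2.1 diverges on the infinite time interval for all small $\Delta t$.*

*Proof:* Choose $\xi_0=\delta(\zeta_0)$ with $|\zeta_0|\le1$ and $\operatorname{Re}\xi_0<0$, and put $s=\xi_0/\Delta t$. By (5.1) and (2.5), there is a spectral point with

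$$|\lambda|-1\sim\tau\Lambda\,\Delta t\,|\operatorname{Re}\xi_0|/|\xi_0|^2.$$

The Neumann eigenvalue $\Lambda$ can be taken arbitrarily large. □

### 5.2 The Convergence Factor for BDF(1) and BDF(2)

**Theorem 5.2.** *Fix $\omega,\tau$ satisfying (2.6), and let $\Delta t\to0$.*

(a) *For BDF(1),*
$$1-\rho\sim\tfrac12\,\tau\Lambda_1\Delta t.$$

(b) *For BDF(2) on a Schiffer domain,*
$$1-\rho\sim\tau\sqrt{1-\tau/2}\;(\Lambda_*\Delta t)^{3/2}.$$

(c) *For BDF(2) on a domain that is not a Schiffer domain, $\Gamma$ is attained and positive, and*
$$1-\rho\sim\frac{7\tau}{4}\Big(\frac{\Gamma}{108}\Big)^{1/7}\Delta t^{9/7}.$$

*Proof:* Put $\gamma=1-\rho$. The weighted arithmetic–geometric mean inequality gives, for $\Lambda,\beta,\alpha>0$,

$$\min_{y>0}\Big(\frac{\Lambda\Delta t^3y^2}{4}+\frac{\alpha\Lambda^2}{y^2}\Big)=\sqrt\alpha\,(\Lambda\Delta t)^{3/2}, \tag{5.2}$$

$$\min_{y>0}\Big(\frac{\Lambda\Delta t^3y^2}{4}+\frac{\beta}{\sqrt2\,y^{3/2}}\Big)=\frac74\Big(\frac{\Lambda^3\beta^4}{108}\Big)^{1/7}\Delta t^{9/7}. \tag{5.3}$$

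For fixed $\Lambda,\beta,\alpha$, the minimizers are of order $\Delta t^{-3/4}$ and $\Delta t^{-6/7}$, respectively. Below, $s$ always lies on the curve $\delta(e^{i\theta})/\Delta t$. For $\nu=2$, (2.2) shows that

$$\Delta t|s|\to0\quad\Longrightarrow\quad \operatorname{Re}s\sim\tfrac14\Delta t^3|s|^4,\quad |\arg s|\to\tfrac\pi2. \tag{5.4}$$

*Step 1: upper bounds for $\gamma$.* By (2.5), $1-|\lambda|\sim\tau(\operatorname{Re}z-\tau/2)/|z|^2$ when $|z|\to\infty$. We apply Lemma 5.1 three times.

- In case (a), take $\Lambda=\Lambda_1$ and $s=2/\Delta t$.
- In case (b), take $\Lambda=\Lambda_*$, and let $|s|$ be the minimizer in (5.2) with $\alpha=1-\tau/2$.
- In case (c), take any $\Lambda$ with its minimal $\beta>0$, and let $|s|$ be the minimizer in (5.3).

In the last two cases, (5.4) shows that $(1-|\lambda|)/\tau$ is asymptotic to the corresponding minimum. So in each case $\gamma$ is asymptotically at most the stated expression. (If $\Gamma$ were zero in (c), this would mean $\gamma=o(\Delta t^{9/7})$.) In particular, $\gamma=O(\Delta t)$ in all cases.

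*Step 2: the dominant spectral point.* For the lower bounds, take any sequence $\Delta t\to0$; we may pass to subsequences. By Lemma 2.1, choose $s$ and $\lambda\in\operatorname{sp}\mathbf K(s)$ with $|\lambda|=\rho$. By Lemma 2.2, $\lambda\to1$, so $m\to1$ and $|z|\to\infty$.

Since $\operatorname{Re}s\ge0$, the number $\mu=s/m$ eventually lies in the sector $|\arg\mu|\le3\pi/4$. Lemma 3.1 gives $|z/m|\le\|T(\mu)\|$, hence $|s|\to\infty$. It also provides an eigenvector $q$ satisfying (3.2). By Lemma 3.2,

$$1\le Y\le C|s|^{1/2},\qquad X\le\Lambda_1^{-1}+o(1).$$

From (3.2), (2.5) and $\tau<2$ we obtain

$$|z|\asymp|s|X+Y,\qquad \gamma\sim\tau\,\frac{X\operatorname{Re}s+Y-\tau/2}{|z|^2}.$$

Suppose that $Y\ge\epsilon|s|X$ along a subsequence, for some $\epsilon>0$. Then $\gamma\ge c/Y\ge c'\Delta t^{1/2}$, because $|s|\le4/\Delta t$. This contradicts Step 1. Hence $|z|\sim|s|X$.

From now on put $\Lambda=1/X$, so that $\Lambda\ge\Lambda_1-o(1)$. Then

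$$\gamma\sim\tau\,\frac{\Lambda\operatorname{Re}s+\Lambda^2(Y-\tau/2)}{|s|^2}. \tag{5.5}$$

For $\nu=1$, (2.1) and (5.5) complete the proof of (a).

*Step 3: a quasimode.* Let $\nu=2$, and put

$$p=\Lambda\mathcal N^{-1}q,\qquad b=\Lambda^2Y|s|^{-1/2}.$$

By (2.2) and (5.5),

$$\gamma\asymp\Lambda\Delta t^3|s|^2+\Lambda^2Y|s|^{-2}=\Lambda\Delta t^3|s|^2+b|s|^{-3/2}. \tag{5.6}$$

Step 1 gives $\gamma=O(\Delta t^{9/7})$ in both (b) and (c). By (5.3) and (5.6), it follows that

$$\Lambda^3b^4=O(1),\qquad \Delta t|s|\to0. \tag{5.7}$$

In particular, $b$ is bounded and (5.4) applies.

Since $z/m=\mu X+Y$, the eigenvalue equation reads

$$\mu(\mathcal N^{-1}-X)q=(Y-1)q-W(\mu)q.$$

By Lemma 3.2(b) and $Y\le C|s|^{1/2}$, the right side has norm at most $C|s|^{1/4}Y^{1/2}$. Moreover, $(\mathcal N-\Lambda)p=\Lambda(q-p)$, and $Y\ge1$ gives $\Lambda\le b^{1/2}|s|^{1/4}$. Together with Lemma 3.2(a), this yields

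$$\|p-q\|\le Cb^{1/2}|s|^{-1/2},\qquad \|(\mathcal N-\Lambda)p\|\le Cb|s|^{-1/4},\qquad \|\nabla p\|_\partial^2\le Cb. \tag{5.8}$$

*Step 4: $\Lambda$ stays bounded.* In case (b), $\gamma=O(\Delta t^{3/2})$, so (5.2) and (5.6) give $\Lambda^3Y=O(1)$. Thus $\Lambda$ and $Y$ are bounded, and $b\to0$.

In case (c), suppose that $\Lambda\to\infty$. Then $b\to0$ by (5.7). By (5.8) and Lemma 4.1, $\Omega$ is a disc. But a disc is a Schiffer domain, which is a contradiction.

In both cases, $p$ is therefore bounded in $H^2$. Along a subsequence, $\Lambda\to\Lambda_0$ and $p,q\to p_0$ in $L^2$. Consequently $p=\Lambda\mathcal N^{-1}q\to p_0$ in $H^2$, and $p_0$ is a normalized Neumann eigenfunction with eigenvalue $\Lambda_0$.

*Step 5: the constants.* In case (b), (5.8) and $b\to0$ give $\beta(p_0)=0$, so $\Lambda_0\ge\Lambda_*$. Insert (5.4) and $Y\ge1$ into (5.5). Then (5.2) gives the required lower bound.

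In case (c), $\beta_0=\beta(p_0)$ is positive. Since $q\to p_0$, Lemma 3.2(b),(c) give

$$\mu\|w\|^2+Y-1=(W(\mu)q,q)=\big(\beta_0/\Lambda_0^2+o(1)\big)\sqrt\mu.$$

Take real parts. We have $\operatorname{Re}\mu=o(|s|)$ by (5.4), and $\|w\|^2=O(|s|^{-1/2})$ by Lemma 3.2. Hence $\Lambda^2Y\sim\beta_0\sqrt{|s|/2}$. Now (5.5) becomes

$$\gamma\sim\tau\Big(\frac{\Lambda_0\Delta t^3|s|^2}{4}+\frac{\beta_0}{\sqrt2\,|s|^{3/2}}\Big)\ge\frac{7\tau}4\Big(\frac{\Lambda_0^3\beta_0^4}{108}\Big)^{1/7}\Delta t^{9/7}.$$

Comparison with Step 1 shows that $\Gamma=\Lambda_0^3\beta_0^4>0$, and proves (c). □

**Remark 5.1.** None of the leading constants depends on $\omega$, so overrelaxation does not improve them. For BDF(2), the best fixed $\tau$ on a Schiffer domain is $4/3$. On every other domain considered here, the constant improves as $\tau\uparrow2$ with $\omega\le1$.

### 5.3 Discretization in Space

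Let $V_h\subset V$ and $\{0\}\ne P_h\subset P$ be finite-dimensional spaces with real bases. Assume that they satisfy the inf-sup condition uniformly in $h$, and that their orthogonal projections converge strongly to the identity as $h\to0$. In $L^2$-orthonormal bases, the Galerkin equations are DAEs of the type studied in [21], and $Q=I$ is the pressure mass matrix.

Denote the corresponding objects by $\mathbf K_h$, $B_h^T$ and $\rho_h$. Since $\|B_h^Tu\|\le\|\nabla u\|$, Section 2 applies unchanged, with the same constant $c_0$.

**Theorem 5.3.** *Fix $\omega,\tau$ satisfying (2.6).*

(a) *For each sufficiently small $\Delta t$, we have $\lim_{h\to0}\rho_h=\rho$ if $\nu=1,2$, and $\liminf_{h\to0}\rho_h>1$ if $3\le\nu\le6$.*

(b) *For fixed $h$ and $\nu=2$, we have $1-\rho_h\asymp\Delta t^{3/2}$ as $\Delta t\to0$, with constants depending on $h$.*

*Proof:* (a) By the inf-sup condition, there is $\epsilon_0\in(0,1)$ such that $\mathcal A(0,\lambda)$ and its Galerkin versions have uniformly bounded inverses for $|\lambda-1|\le\epsilon_0$. Let $G(\lambda)$ and $G_h(\lambda)$ be the operators on $L^2(\Omega)^2$ that map a force to the resulting velocity.

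The embedding $L^2(\Omega)^2\subset V'$ is compact and Galerkin solutions are quasi-optimal. Hence $G_h\to G$ in operator norm, uniformly on this disc. On the disc, $\lambda\in\operatorname{sp}\mathbf K(s)$ if and only if $I+sG(\lambda)$ is not invertible, and likewise for $\mathbf K_h$.

Norm convergence shows that every limit of discrete spectral pairs $(s,\lambda)$, with $\lambda$ in the disc, is a spectral pair. Conversely, let $\lambda_0\in\operatorname{sp}\mathbf K(s)$ with $|\lambda_0-1|<\epsilon_0$. It is isolated, by the analytic Fredholm theorem and $1\notin\operatorname{sp}\mathbf K(s)$.

Suppose that a small closed disc around $\lambda_0$ contains no discrete spectrum along some sequence $h\to0$. Then $(I+sG_h)^{-1}$ is uniformly bounded on its boundary, and hence at $\lambda_0$ by the maximum principle. This would make $I+sG(\lambda_0)$ invertible. So $\lambda_0$ is a limit of discrete spectral points.

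For $\nu\ge3$, apply this to the spectral point in the proof of Theorem 5.1. For $\nu\le2$, Lemma 2.2 shows that all spectral points with $|\lambda-1|\ge\epsilon_0$, discrete or not, have $|\lambda|\le1-c_0\epsilon_0^2$. This bound is less than $\rho$ for small $\Delta t$, so $\rho_h\to\rho$.

(b) Consider eigenvalues $\lambda\to1$ of $\mathbf K_h(s)$, with $s$ on the BDF(2) curve. Let $u$ be a null vector of the discrete form (2.4). Then $B_h^Tu\ne0$, and we normalize by $\|B_h^Tu\|=1$. This gives $z=sX+mY$, where $X=\|u\|^2$ and $Y=\|\nabla u\|^2\ge1$. Also $X\asymp Y$, since $h$ is fixed.

Test the form with $v\in V_h$ such that $B_h^Tv=B_h^Tu$ and $\|\nabla v\|\le C$. We get

$$(1+|s|)Y\le C|z|\le C'(1+|s|)Y^{1/2}.$$

So $X\asymp Y\asymp1$ and $|s|\asymp|z|\to\infty$. By (2.5) and (2.2),

$$1-|\lambda|\asymp\Delta t^3|s|^2+|s|^{-2}\ge2\Delta t^{3/2}. \tag{5.9}$$

For $|s|=\Delta t^{-3/4}$ we have $\mathbf K_h(s)\to\operatorname{diag}(0,I)$, so some eigenvalue tends to 1. Then (5.9) gives $1-\rho_h\le C\Delta t^{3/2}$. By Lemma 2.2, the dominant eigenvalue also tends to 1, and (5.9) gives the lower bound. □

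Thus, on a domain that is not a Schiffer domain, the exponent for BDF(2) depends on the order of the limits $h\to0$ and $\Delta t\to0$.

## 6 Examples

We take BDF(2) and assume (2.6).

**The square $(-1,1)^2$.** This is the test domain of [21]. The Neumann eigenfunctions are

$$\cos\frac{j\pi(x_1+1)}2\,\cos\frac{k\pi(x_2+1)}2,\qquad \Lambda=\frac{\pi^2}4(j^2+k^2).$$

Distinct pairs $(j,k)$ in one eigenspace differ in both entries, so the boundary form is diagonal in this basis. After normalization, $\beta=\Lambda$ if $jk=0$, and $\beta=2\Lambda$ otherwise. Hence $\Gamma=(\pi^2/4)^7$, and

$$1-\rho\sim\frac{7\pi^2}{16\cdot108^{1/7}}\,\tau\Delta t^{9/7}\approx2.21\,\tau\Delta t^{9/7}.$$

**The unit disc.** The solutions of (1.2) are the radial Neumann eigenfunctions. So $\Lambda_*=j_{1,1}^2$, where $j_{1,1}$ is the first positive zero of $J_1$, and

$$1-\rho\sim j_{1,1}^3\,\tau\sqrt{1-\tau/2}\;\Delta t^{3/2}.$$

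**Other domains.** In our class, the Schiffer domains are exactly those without the Pompeiu property [19], and their boundaries are real analytic [20]. The exponent is therefore $9/7$ whenever $\partial\Omega$ is not analytic. It is also $9/7$ for noncircular ellipses, which have the Pompeiu property [4].

Strictly convex noncircular Schiffer domains with analytic boundary were recently constructed in [12, Theorem 1.3] and [11, Theorem 1.2]. On these domains the exponent is $3/2$, so it is not peculiar to the disc.

## 7 Concluding Remarks

With the identity pressure preconditioner and fixed parameters, DABSOR without windowing has an order barrier at two among the BDF schemes as $\Delta t\to0$. At order two, the solvability of Schiffer's problem decides the exponent in the convergence factor.

The results are asymptotic, and the two exponents are close, so their difference may appear only at very small steps. They do not cover the preconditioners and step-dependent parameters used in the experiments of [21]. We have not treated three dimensions, nonconvex domains, or the transition from $9/7$ to $3/2$ when $h$ and $\Delta t$ decrease together. The proof suggests that this transition occurs near $h=\Delta t^{3/7}$, the thickness of the boundary layer of the slowest mode.
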